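\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Harmonic Estimation of Mutual Information over Convex Classes: Fat-Shattering, Rademacher Type, and the Threshold for Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient entropy estimation is known to be possible when a discrete tail decays faster than $j^{-2}$, and when a density bounded away from zero has more than $d/4$ derivatives. We show that, for mutual information, both exponents come from one combinatorial quantity, a scale-sensitive version of the missing mass. Let $X$ take values in an arbitrary space and $Y$ in a finite set. Suppose that the conditional probabilities of $Y$ are bounded away from zero and, after centering, lie in a known bounded, symmetric, convex class $\F$. First, for every nontrivial class of Rademacher type 2, the minimax root mean squared error over all laws of $X$ is
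\[
n^{-1/2}+\sup_{\gamma>0}\gamma^2\min\{1,\fat(\gamma)/n\}
\]
up to logarithmic factors, where $\fat$ is the fat-shattering dimension of $\F$. Second, if $\F$ has type $p\in[1,2]$ and $\fat(\gamma)\lesssim\gamma^{-\beta}$ with $\beta<2p$, then a harmonic estimator attains the nonparametric efficiency bound for every law of $X$. For each $\beta>2p$, there is such a class on which no estimator attains the root-$n$ rate. The case $p=1$ is the classical Donsker condition. Efficiency extends to pairs of general variables with bounded information density, when the corresponding classifier lies in $\F$. The proof rests on a structure theorem: on any sample, the class is close to a controlled number of translates of one incoherent subspace.
\end{abstract}

\section{Introduction}

When can an information measure be estimated as accurately as if the true log-probabilities were known? For a distribution on a countable alphabet, Mesner \cite{mesner} shows that the harmonic entropy estimator achieves this if the $j$th largest probability is $o(j^{-2})$. For a density bounded away from zero on a $d$-dimensional cube, the critical condition is smoothness $d/4$ \cite{birge,laurent}. The first condition controls unseen symbols, and the second controls approximation error. The paper \cite{mesner} proposes inference for mutual information as a next step, and suggests that some principle should cover general distributions.

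We give such a principle. A function class may be able to vary freely, with amplitude $\gamma$, on some subset of the sample. Call $\gamma^2$ times the fraction of the sample in that subset its \emph{shattered mass}, and maximize over subsets and amplitudes. For arbitrary functions on an alphabet, this is the number of distinct symbols divided by $n$. For $s$-H\"older functions on a cube with $s<d/2$, it is at most of order $n^{-2s/d}$. These two quantities cross $n^{-1/2}$ at $j^{-2}$ and at $s=d/4$, respectively.

For a finite-valued $Y$ whose conditional probabilities are bounded below, we prove that the shattered mass determines the minimax risk, up to logarithms, for every symmetric convex class of type 2 (Theorem~\ref{thm:minimax}). The space of $X$ needs no metric or reference measure, and the class needs no basis. For classes of type $p$, we prove that the fat-shattering exponent guarantees efficiency below $2p$, and does not guarantee even the root-$n$ rate above $2p$ (Theorem~\ref{thm:eff}).

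The estimator uses the harmonic number identity of \cite{mesner} in a multi-affine form. In that form, the identity converts $O(\log n)$ independent, noisy, unbiased predictions of a probability into an almost unbiased estimate of its logarithm. A geometric theorem (Theorem~\ref{thm:structure}) supplies the predictions.

\textbf{Notation}: $J(m)=1+\frac12+\dots+\frac1m$ and $J(0)=0$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $P_V$ is the orthogonal projection onto $V$. The gauge of a symmetric convex set $K$ is $\|v\|_K=\inf\{t>0:v\in tK\}$. The $\epsilon_j$ are independent random signs. Positive constants $c,C$ may change between lines, and $a\lesssim b$ means $a\le Cb$.

\subsection{Background and Prior Work}

On discrete alphabets, the harmonic estimator coincides with the estimator of Zhang \cite{zhang12}; see \cite{schurmann} for the identification and \cite{zhang13} for an earlier normal limit. Minimax rates on large finite alphabets were found in \cite{jiao,wu}. For smooth densities, the exponent $d/4$ goes back to \cite{bickel,birge,laurent}. Root-$n$ estimators of entropy and mutual information under smoothness assumptions appear in \cite{berrett,moon}. Consistent estimators for discrete--continuous mixtures appear in \cite{gao,ms}.

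For a general function class, the standard method is to correct a preliminary estimate to first order. This requires an estimation error of $o(n^{-1/4})$. In terms of $\fat(\gamma)\lesssim\gamma^{-\beta}$, it corresponds to $\beta<2$, the range in which the class is uniformly Donsker \cite{rv}.

Results beyond that range use particular approximating spaces. Higher-order influence functions \cite{robins} reach $\beta<4$ for H\"older classes. The closest work to ours is that of Liu, Mukherjee, Newey and Robins \cite{liu}, who achieve this for doubly robust functionals when the covariate density is only bounded above and below. In the Gaussian sequence model, quadratic functionals were treated over quadratically convex sets by Donoho and Nussbaum \cite{dn}. Cai and Low \cite{cai} found the critical smoothness $1/(2p)$ for $\ell_p$ bodies with $p<2$. Our threshold $2p$ agrees with theirs, but applies to arbitrary convex classes and arbitrary designs. We know of no earlier characterization of these risks by a combinatorial dimension.

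Several of our tools are borrowed. Multiplying estimates from independent subsamples to remove bias is done in \cite{newey,koltchinskii}. Our geometric lemma combines the $MM^*$ estimate \cite{pisier}, Maurey's sampling argument \cite{carl}, and the entropy bound of Mendelson and Vershynin \cite{mv}. Its type 2 case is close in spirit to the results of Milman and Pisier \cite{mp}. The deletion of high-leverage points follows \cite{dunagan}. The lower bounds adapt the moment matching of \cite{jiao,wu} and the sparse mixtures of \cite{cai}.

\subsection{Main Results}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Here $X$ has law $\mu$ on a measurable space $\mathcal X$, and $Y\in\{1,\dots,k\}$ with $k\ge2$ fixed. Write
\[
\pi_y(x)=\P(Y=y\mid X=x),\qquad \imath(x,y)=\log\frac{\pi_y(x)}{\P(Y=y)},\qquad I=\E\,\imath(X,Y).
\]
A \emph{class} is a nonempty convex set $\F=-\F$ of measurable functions $\mathcal X\to[-1,1]$. For measurability, we assume that it has a countable subset that is dense on every finite set of points. Fix $\tau\in(0,1/k)$. The model $\mathcal P(\F)$ consists of all laws with
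\[
\pi_y\ge\tau\quad\text{and}\quad\pi_y-1/k\in\F\qquad\text{for every }y.
\]
It places no restriction on $\mu$. For a set of laws $\mathcal P$, put $R_n(\mathcal P)=\inf_{\hat I}\sup_{\mathcal P}\|\hat I-I\|_{L_2}$.

A finite set $\sigma\subset\mathcal X$ is \emph{$\gamma$-shattered} if the restriction $\F|_\sigma$ contains $[-\gamma,\gamma]^\sigma$. The largest size of such a set is $\fat(\gamma)$. For symmetric convex classes, this is the usual fat-shattering dimension \cite{alon}. For $\mathbf x=(x_1,\dots,x_n)$ and $p\in[1,2]$, define
\begin{gather*}
D_p(\mathbf x)=\sup\big\{\gamma^p|\sigma|:\ \sigma\subset\{x_1,\dots,x_n\}\text{ is $\gamma$-shattered}\big\},\\
M_{n,p}(\mu)=\frac{\E D_p(X_1,\dots,X_n)}{n},\qquad
\bar M_n=\sup_{\gamma>0}\gamma^2\min\Big\{1,\frac{\fat(\gamma)}n\Big\}.
\end{gather*}
Thus $M_{n,2}(\mu)$ is the expected shattered mass, and it is at most $\bar M_n$.

Let $T_{n,p}$ be the smallest $T\ge1$ such that
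\[
\E\Big\|\sum_{j=1}^h\epsilon_jg_j\Big\|_K\le Th^{1/p}
\]
for every restriction $K$ of $\F$ to at most $n$ points, every $h\ge1$, and all $g_1,\dots,g_h\in K$. We say that $\F$ has \emph{type $p$} if $T_{n,p}$ grows at most like a power of $\log n$. This is weaker than Rademacher type $p$ in the Banach space sense. Every class has type 1. Lipschitz and H\"older balls have type 2 (Proposition~\ref{prop:type}).

\begin{thm}[Minimax Risk]\label{thm:minimax}
Let the class $\F$ contain a nonconstant function. For $\varepsilon\ge2/n$, let $\mathcal P_n(\varepsilon)$ be the set of laws in $\mathcal P(\F)$ with $M_{n,2}(\mu)\le\varepsilon$, and put $\bar\varepsilon=\min\{\varepsilon,\bar M_n\}$. For all large $n$,
\[
\frac1{\sqrt n}+\frac{\bar\varepsilon}{(\log n)^2}\ \lesssim\ R_n(\mathcal P_n(\varepsilon))\ \lesssim\ \frac1{\sqrt n}+T_{n,2}^2(\log n)^{20}\Big(\bar\varepsilon+\frac1n\Big),
\]
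with constants depending only on $\F,k,\tau$. In particular, if $\F$ has type 2, then $R_n(\mathcal P(\F))$ equals $n^{-1/2}+\bar M_n$ up to logarithmic factors.
\end{thm}

Let $I^*=\frac1n\sum_i\imath(X_i,Y_i)$ be the oracle estimator. We call $\hat I$ \emph{efficient} if $\sqrt n\,\|\hat I-I^*\|_{L_2}\to0$. Such an estimator is asymptotically linear with influence function $\imath-I$, and $\sqrt n(\hat I-I)$ converges in law to $N(0,\var[\imath(X,Y)])$. This variance is the efficiency bound of the unrestricted model.

\begin{thm}[Semiparametric Efficiency]\label{thm:eff}
Let $p\in[1,2]$.
\begin{enumerate}
\item[(a)] If $\F$ has type $p$, the estimator of Section~\ref{sec:risk} is efficient at every law in $\mathcal P(\F)$ for which $M_{n,p}(\mu)\lesssim n^{-1/2-\delta}$ for some $\delta>0$.
\item[(b)] If $\F$ has type $p$ and $\fat(\gamma)\lesssim\gamma^{-\beta}$ with $\beta<2p$, the estimator is efficient uniformly over $\mathcal P(\F)$.
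\item[(c)] For every $\beta>2p$, there are $\delta>0$ and a class of type $p$ with $\fat(\gamma)\lesssim\gamma^{-\beta}$ and $R_n(\mathcal P(\F))\gtrsim n^{-1/2+\delta}$.
\end{enumerate}
\end{thm}

Part (c) is a worst-case statement over classes. For $p=2$, Theorem~\ref{thm:minimax} gives more: the root-$n$ rate fails for \emph{every} class with $\fat(\gamma)\gtrsim\gamma^{-\beta}$ as $\gamma\to0$, where $\beta>4$. Corollary~\ref{cor:pairs} extends part (b) to pairs in which neither variable is finite-valued.

\section{Risk Analysis of the Harmonic Estimator}\label{sec:risk}

The upper bounds in both theorems follow from one inequality, which also allows the class to be misspecified. In this section, constants depend only on $k$ and $\tau$, and $n\ge n_0(k,\tau)$.

\begin{thm}[Oracle Inequality]\label{thm:oracle}
There is an estimator $\hat I$, depending only on $\F,k,\tau$, such that for every $p\in[1,2]$ and every law with $\min_y\pi_y\ge\tau$,
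\[
\|\hat I-I^*\|_{L_2}\lesssim\frac1{\sqrt{n\log n}}+T_{n,p}^p(\log n)^{20}\Big(M_{n,p}(\mu)+\frac1n\Big)+a_\F\log n,
\]
where $a_\F=\sum_y\inf_{f\in\F}\E[(\pi_y(X)-1/k-f(X))^2]$.
\end{thm}

The argument is conditional on the points $X_i=x_i$. Let $K\subset[-1,1]^n$ be the closure of $\{(f(x_i))_{i\le n}:f\in\F\}$. Repeated points are allowed.

\subsection{Structure of a Class on a Sample}

For an integer $m\ge1$, an \emph{$(m,\eta)$-cover} of $K$ consists of a subspace $V\subset\R^n$ and a finite set $\Cc\subset V^\perp$ such that
\[
\max_i(P_V)_{ii}\le\eta,\qquad\log|\Cc|\le m,\qquad\sup_{g\in K}\dist(g,\Cc+V)^2\le m.
\]

\begin{thm}[Structure Theorem]\label{thm:structure}
For $n\ge2$, $\eta\in(0,1)$ and $p\in[1,2]$, the set $K$ has an $(m,\eta)$-cover with
\[
m\le C\eta^{-3}(\log n)^7\,T_{n,p}^p\,(1+D_p(\mathbf x)),
\]
where $C$ is an absolute constant.
\end{thm}

The proof is in Appendix~\ref{app:structure}. The two parts of a cover are used differently. The element of $\Cc$ can be learned, at a cost of about $m/n$. The component in $V$ generally cannot be learned accurately enough, since $\dim V$ may be as large as $\eta n$. However, the bound on $(P_V)_{ii}$ lets each of several subsamples predict that component without bias.

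\subsection{Harmonic Scores}

Put $L=\lceil2\tau^{-1}\log n\rceil$, so that $(1-\tau)^L\le n^{-2}$. Let $B$ be a sum of independent Bernoulli variables with means $w_1,\dots,w_L$. Since $J(b)=\int_0^1u^{-1}[1-(1-u)^b]\,du$, we have
\begin{equation}\label{eq:Lambda}
\Lambda(w_1,\dots,w_L):=\E[J(L)-J(B)]=\int_0^1\frac{\prod_l(1-uw_l)-(1-u)^L}{u}\,du.
\end{equation}
This polynomial is affine in each argument. On the diagonal, it reduces to the harmonic identity of \cite{mesner}:
\begin{equation}\label{eq:diag}
\Lambda(t,\dots,t)=-\log t-\sum_{j>L}\frac{(1-t)^j}j,\qquad
\partial_l\Lambda(t,\dots,t)=-\frac{1-(1-t)^L}{Lt}.
\end{equation}
Indeed, the second formula follows by differentiating \eqref{eq:Lambda}, and the first by integrating from $t=1$. On $[\tau/2,1]^L$ we have $0\le\Lambda\le\log(2/\tau)$ by monotonicity. On the same set, a derivative in $j\le2$ distinct arguments has absolute value at most
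\begin{equation}\label{eq:deriv}
\int_0^1u^{j-1}e^{-u\tau(L-j)/2}\,du\lesssim L^{-j}.
\end{equation}

Let $\mathcal W=[\tau/2,1-\tau/2]^k$. Consider symmetric functions $\Psi_y:(\R^k)^L\to\R$, $y\le k$, that are affine in each of their $L$ vector arguments. We call them a \emph{harmonic score} for the functions $\psi_y(\pi)$ if two conditions hold. First, on $\mathcal W^L$,
\begin{equation}\label{eq:S1}
|\Psi_y|\lesssim1,\qquad\|\partial_l\Psi_y\|\lesssim L^{-1},\qquad\|\partial_l\partial_{l'}\Psi_y\|\lesssim L^{-2}.
\end{equation}
Second, for every probability vector $\pi$ with entries at least $\tau$,
\begin{equation}\label{eq:S2}
|\Psi_y(\pi,\dots,\pi)-\psi_y(\pi)|\lesssim\frac1n,\qquad
\Big\|\sum_y\pi_y\,\partial_l\Psi_y(\pi,\dots,\pi)\Big\|\lesssim\frac1{nL}.
\end{equation}
By \eqref{eq:diag} and \eqref{eq:deriv}, a harmonic score for $\psi_y(\pi)=-\log\pi_y$ is
\begin{equation}\label{eq:score}
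\Psi_y(w_1,\dots,w_L)=\Lambda(w_{1y},\dots,w_{Ly})+\frac1L\sum_{l,z}w_{lz}-1.
\end{equation}
For this score, coordinate $z$ of the sum in \eqref{eq:S2} equals $(1-\pi_z)^L/L$. If one instead takes $L=n-1$ and lets the $w_l$ be the indicator vectors of the other observations, \eqref{eq:score} is exactly the summand of the harmonic entropy estimator.

\subsection{The Estimator}

Put $\eta=(\log n)^{-4}$. Enumerate the pairs $(V,\Cc)$ defined over the rationals. Take the smallest $m$ for which one of them is an $(m,\eta)$-cover of $K$, and the first such pair. This choice is measurable. Applying Theorem~\ref{thm:structure} with $\eta/2$ and perturbing the resulting cover gives
\begin{equation}\label{eq:m}
m\lesssim(\log n)^{19}\,T_{n,p}^p\,(1+D_p(\mathbf x))\qquad\text{for every }p\in[1,2].
\end{equation}

Let the columns of $\Phi$ be an orthonormal basis of $V$. Partition the indices into folds $S_0,\dots,S_L$, with coordinate projections $\Pi_0,\dots,\Pi_L$, so that
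\[
\Phi^\top\Pi_l\Phi\succeq\frac{\mathrm{Id}}{2(L+1)}\qquad\text{for every }l.
\]
Such a partition exists. The rows of $\Phi$ have squared norm at most $\eta$. By the matrix Chernoff bound \cite[Thm.~1.1]{tropp}, independent uniform assignments therefore fail with probability at most $(L+1)n\exp(-1/[8(L+1)\eta])<1$.

Let $W_l=\Phi(\Phi^\top\Pi_l\Phi)^{-1}\Phi^\top\Pi_l$ be least-squares extrapolation from fold $l$, with $W_l=0$ if $V=\{0\}$. Then
\begin{equation}\label{eq:W}
W_l=W_l\Pi_l,\qquad W_lv=v\ \ (v\in V),\qquad W_lW_l^\top\preceq2(L+1)P_V.
\end{equation}
In particular, $\|W_l\|_{\rm op}^2\le2(L+1)$, and each row of $W_l$ has squared norm at most $2(L+1)\eta$.

Let $Z$ be the $n\times k$ matrix with entries $\one\{Y_i=y\}-1/k$. Form $\hat c$ by replacing each column of $Z$ with a nearest point of $\Cc$. The prediction of fold $l$ at index $i$ is
\[
\hat w_{li}=\text{the projection onto $\mathcal W$ of row $i$ of }\ 1/k+\hat c+W_l(Z-\hat c).
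\]
Let $l(i)$ be the fold containing $i$, and put $\hat w_i=(\hat w_{li})_{l\ne l(i)}$. With the score \eqref{eq:score}, define
\begin{equation}\label{eq:est}
\hat I=\hat H_Y-\frac1n\sum_{i=1}^n\Psi_{Y_i}(\hat w_i),
\end{equation}
where $\hat H_Y$ is the empirical entropy of $Y_1,\dots,Y_n$.

\subsection{Bias and Variance}

Let $\pi_i=(\pi_y(x_i))_y$ and $g_y=(\pi_y(x_i)-1/k)_i$, and put $A=\sum_y\dist(g_y,K)^2$.

\begin{prop}\label{prop:fixed}
Suppose that $\min_y\pi_y\ge\tau$. For any harmonic score, conditionally on $\mathbf x$,
\[
\Big\|\sum_i\big[\Psi_{Y_i}(\hat w_i)-\psi_{Y_i}(\pi_i)\big]\Big\|_{L_2}\lesssim\sqrt{\frac n{\log n}}+L(m+A).
\]
\end{prop}

\begin{proof}
Let $\xi$ be the matrix with entries $\xi_{iy}=\one\{Y_i=y\}-\pi_{iy}$. Its rows are independent and centered.

\textit{The fitted translate.} Let $\hat\Delta$ have columns $\hat\Delta_y=\hat c_y-P_{V^\perp}g_y$. Let $c_y^*\in\Cc$ be nearest to $P_{V^\perp}g_y$, at distance $\delta_y\le\sqrt m+\dist(g_y,K)$. Put
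\[
\Xi_y=\max_{c\in\Cc}\frac{|\langle\xi_{\cdot y},c-c_y^*\rangle|}{\|c-c_y^*\|},
\]
with $0/0=0$. Since $\Cc\subset V^\perp$, the definition of $\hat c_y$ gives
\[
\|\hat\Delta_y\|^2\le\delta_y^2+2\langle\xi_{\cdot y},\hat c_y-c^*_y\rangle\le\delta_y^2+2\Xi_y(\|\hat\Delta_y\|+\delta_y).
\]
Hence $\|\hat\Delta_y\|\le\delta_y+2\Xi_y$. Hoeffding's inequality and a union bound give $\|\Xi_y\|_{L_4}\lesssim\sqrt m$, so
\begin{equation}\label{eq:Delta}
(\E\|\hat\Delta\|^4)^{1/2}\lesssim m+A.
\end{equation}

\textit{Linearization.} By \eqref{eq:W}, the prediction before projection equals
\[
\pi_i+(W_l\xi)_i+e_{li}(\hat\Delta),\qquad\text{where }e_l(\Delta)=(\mathrm{Id}-W_l)\Delta.
\]
Write $w_i(\xi)=(\pi_i+(W_l\xi)_i)_{l\ne l(i)}$. These ideal predictions are independent across folds and exactly unbiased.

Put $\kappa=(\log n)^{-1/2}\le\tau/4$. Let $\mathcal E_l$ be the event that all entries of $W_l\xi$ lie in $[-\kappa,\kappa]$. It depends only on fold $l$. By Hoeffding's inequality, the event $\mathcal E=\bigcap_l\mathcal E_l$ satisfies
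\[
\P(\mathcal E^c)\le2nk(L+1)\exp\Big(-\frac{\kappa^2}{(L+1)\eta}\Big)\le n^{-2}.
\]
The sum in the proposition is always $O(n)$, so $\mathcal E^c$ contributes $O(1)$ to its $L_2$ norm.

On $\mathcal E$, the ideal predictions are at least $\tau/4$ inside $\mathcal W$. Thus $\hat w_{li}$ differs from the ideal prediction by a vector $e_{li}+O(\|e_{li}\|^2)$, whose norm is at most $\|e_{li}\|$. Also, $L^{-1}\sum_l\|e_l(\Delta)\|^2\lesssim L\|\Delta\|^2$. Taylor's theorem and \eqref{eq:S1} now show that, on $\mathcal E$,
\begin{equation}\label{eq:decomp}
\sum_i\big[\Psi_{Y_i}(\hat w_i)-\psi_{Y_i}(\pi_i)\big]=F(\xi)+G_{\hat\Delta}(\xi)+O(L\|\hat\Delta\|^2),
\end{equation}
where
\begin{align*}
F(\xi)&=\sum_{i,y}(\pi_{iy}+\xi_{iy})\big[\Psi_y(w_i(\xi))-\psi_y(\pi_i)\big],\\
G_\Delta(\xi)&=\sum_{i,y}(\pi_{iy}+\xi_{iy})\sum_{l\ne l(i)}\big\langle\partial_l\Psi_y(w_i(\xi)),e_{li}(\Delta)\big\rangle.
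\end{align*}

\textit{A martingale over the folds.} For fixed $\Delta$, both functions have the form
\[
H(\xi)=\sum_{i,y}(\pi_{iy}+\xi_{iy})\,\phi_{iy}(w_i(\xi)),
\]
where $\phi_{iy}$ is affine in each argument. Since $w_i$ omits the fold of $i$, the function $H$ is affine in each block $\Pi_l\xi$. Put $\xi^{<l}=\sum_{l'<l}\Pi_{l'}\xi$. Revealing the blocks in order gives
\[
H(\xi)-H(0)=\sum_l\langle b_l,\Pi_l\xi\rangle,\qquad b_l=b_l'+W_l^\top a_l,
\]
where
\begin{align*}
(b'_l)_{iy}&=\one\{i\in S_l\}\,\phi_{iy}(w_i(\xi^{<l})),\\
(a_l)_i&=\one\{i\notin S_l\}\sum_y(\pi_{iy}+\xi^{<l}_{iy})\,\partial_l\phi_{iy}(w_i(\xi^{<l})).
\end{align*}
Let $\chi_l$ be the indicator of $\bigcap_{l'<l}\mathcal E_{l'}$, and put $\tilde H=\sum_l\chi_l\langle b_l,\Pi_l\xi\rangle$. This is a sum of martingale differences, and it equals $H(\xi)-H(0)$ on $\mathcal E$. By Hoeffding's lemma, its $l$th term is conditionally sub-Gaussian with variance proxy $\chi_l\|b_l\|^2$. When $\chi_l=1$, every argument in $w_i(\xi^{<l})$ is within $\kappa$ of $\pi_i$ in each coordinate.

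\textit{The term $F$.} By \eqref{eq:S2}, $|F(0)|\lesssim1$. When $\chi_l=1$, conditions \eqref{eq:S1} and \eqref{eq:S2} give $\|b_l'\|^2\lesssim|S_l|\kappa^2$. They also give $a_l=a_l'+a_l''$, where
\[
(a'_l)_i=\one\{i\notin S_l\}\sum_y\xi_{iy}^{<l}\,\partial_l\Psi_y(\pi_i,\dots,\pi_i),\qquad\|(a_l'')_i\|\lesssim\kappa/L.
\]
The rows of $a_l'$ are independent, centered, and $O(1/L)$. Therefore
\[
\E\|W_l^\top a_l'\|^2\lesssim\|W_l\|^2/L^2\lesssim n\eta/L.
\]
The operator norm bound gives $\chi_l\|W_l^\top a_l''\|^2\lesssim n\kappa^2/L$. Summing over $l$,
\begin{equation}\label{eq:F}
\E\tilde F^2\lesssim n(\kappa^2+\eta)\lesssim n/\log n.
\end{equation}

\textit{The term $G_\Delta$.} Fix $\Delta$ and put $\bar e_i=L^{-1}\sum_{l\ne l(i)}\|e_{li}(\Delta)\|$. Then $\sum_i\bar e_i^2\lesssim L\|\Delta\|^2$. By \eqref{eq:S2}, $|G_\Delta(0)|\lesssim n^{-1}\sum_i\bar e_i\lesssim\|\Delta\|$. When $\chi_l=1$, condition \eqref{eq:S1} gives $|(b_l')_{iy}|\lesssim\bar e_i$ and $\|(a_l)_i\|\lesssim\bar e_i/L$. Hence
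\[
\chi_l\|b_l\|^2\lesssim\sum_{i\in S_l}\bar e_i^2+\frac1L\sum_i\bar e_i^2.
\]
This bound is deterministic, so $\tilde G_\Delta$ is sub-Gaussian with variance proxy $CL\|\Delta\|^2$. The matrix $\hat\Delta$ ranges over a deterministic set of at most $e^{km}$ values. The maximum of $|\tilde G_\Delta|/\|\Delta\|$ over that set has $L_4$ norm $O(\sqrt{Lm})$. By \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
\[
\|\one_{\mathcal E}\,G_{\hat\Delta}(\xi)\|_{L_2}\lesssim\sqrt L\,(m+A).
\]
Substituting this bound, \eqref{eq:Delta} and \eqref{eq:F} into \eqref{eq:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $D_p=\max_\sigma|\sigma|\gamma(\sigma)^p$, where $\sigma$ ranges over sets of sample indices and $\gamma(\sigma)\le1$ is the supremum of the scales at which $\sigma$ is shattered. Let $\sigma^*$ attain the maximum. Deleting observation $i$ lowers $D_p$ by at most $\gamma(\sigma^*)^p\one\{i\in\sigma^*\}$. The Efron--Stein inequality gives $\var D_p\le\E D_p$, and so $\|D_p\|_{L_2}\le1+nM_{n,p}(\mu)$.

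For any $f_1,\dots,f_k\in\F$, the quantity $A$ is at most $\sum_{i,y}(\pi_y(X_i)-1/k-f_y(X_i))^2$. This is a sum over $i$ of bounded independent terms, so $\|A\|_{L_2}\lesssim1+na_\F$.

Finally, $-n^{-1}\sum_i\log\P(Y=y)|_{y=Y_i}-\hat H_Y$ is the Kullback--Leibler divergence of the empirical law of $Y$ from its true law. It lies between zero and the corresponding $\chi^2$ divergence, whose $L_2$ norm is $O(1/n)$. Combine these facts with \eqref{eq:m} and Proposition~\ref{prop:fixed}.
\end{proof}

\section{Minimax Optimality}\label{sec:minimax}

A shattered set behaves like an alphabet whose symbols have unrelated conditional distributions. One observation of a symbol cannot reveal the size of a perturbation with random sign. We choose the masses so that repeated observations are almost equally uninformative. No type assumption is needed. Below, $v=(1,-1,0,\dots,0)\in\R^k$.

\begin{prop}\label{prop:lower}
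Let $\sigma$ be $\gamma$-shattered, with $1\le|\sigma|\le n$. Let $\mathcal P_\sigma$ consist of the laws in $\mathcal P(\F)$ for which $\mu$ is supported on $\sigma$ and all but one point have mass at most $1/(2n)$. For large $n$,
\[
R_n(\mathcal P_\sigma)\ge\frac{c\,\gamma^2|\sigma|}{n(\log n)^2}-\frac C{\sqrt n},
\]
where $c$ and $C$ depend only on $k,\tau$.
\end{prop}

\begin{proof}
Write $\sigma=\{x_0,\dots,x_h\}$, and put $r=\lceil\log n\rceil$. A polynomial $q$ of degree at most $r$ satisfies Markov's inequality $|q'(0)|\le2r^2\max_{[0,1]}|q|$. Hence the function $\lambda$ is at uniform distance at least $1/(2r^2)$ from the span of $\lambda^2,\dots,\lambda^r$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[0,1]$ such that $|\nu|$ is a probability measure and
\[
\int\lambda^j\,d\nu=0\quad(2\le j\le r),\qquad\int\lambda\,d\nu\ge\frac1{2r^2}.
\]

\textit{The priors.} We define two priors, indexed by $+$ and $-$. Independently for $1\le j\le h$, draw $\lambda_j$ from $|\nu|$. If the sign of $d\nu/d|\nu|$ at $\lambda_j$ matches the index of the prior, let $\theta_j$ be a random sign. Otherwise let $\theta_j=0$. Set $\lambda_0=2n$ and $\theta_0=0$. With $a=\gamma(1/k-\tau)$, put
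\[
\mu(x_j)=\frac{\lambda_j}{\sum_i\lambda_i},\qquad\pi(x_j)=1/k+a\theta_jv.
\]
Choose $f\in\F$ with $f(x_j)=\gamma\theta_j$ for all $j$. The extension $\pi=1/k+(1/k-\tau)fv$ shows that this law belongs to $\mathcal P_\sigma$.

\textit{Indistinguishability.} Suppose first that $x_j$ is observed a Poisson$(\lambda_j)$ number of times. Let $Q_N^1$ and $Q_N^0$ be the laws of $N$ labels at one point when $\theta$ is a random sign and zero, respectively. They agree for $N\le1$. At count $N$, the two mixtures for one point $x_j$, $j\ge1$, differ by
\[
\Big(\int\frac{e^{-\lambda}\lambda^N}{N!}\,d\nu\Big)(Q_N^1-Q_N^0).
\]
On expanding $e^{-\lambda}$, their total variation distance is at most $\sum_{b>r}2^b/b!\le n^{-2}$. The full Poisson mixtures are therefore within $1/n$ of each other.

The Poisson sample has at least $n$ observations with probability tending to one, uniformly in the parameters. When it does, shuffling it and keeping the first $n$ gives an i.i.d.\ sample from the law above. The two mixtures of $n$-samples are thus within total variation distance $1/2$ for large $n$.

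\textit{Separation.} Let $\varphi$ be the Kullback--Leibler divergence of $1/k\pm av$ from the uniform law. Then $2a^2\le\varphi\le\log k$, and
\[
I=\varphi\,\frac{\sum_{j\ge1}\lambda_j\theta_j^2}{2n+\sum_{j\ge1}\lambda_j}-\mathrm{KL}(P_Y\,\|\,\text{uniform}).
\]
The last divergence is at most $2ka^2(\sum_j\lambda_j\theta_j/2n)^2$, which has prior mean $O(1/n)$. The two sums in the fraction have standard deviation at most $\sqrt n$. Hence $\E_\pm|I-I_\pm|\lesssim n^{-1/2}$, where
\[
I_\pm=\varphi\,\frac{h\,\E_\pm[\lambda_1\theta_1^2]}{2n+h\,\E\lambda_1},\qquad I_+-I_-\ge\frac{\varphi h}{6nr^2}.
\]
By the total variation bound, every estimator satisfies $\max_\pm\E_\pm|\hat I-I_\pm|\ge(I_+-I_-)/4$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:oracle} with $p=2$, since $|\imath|\le\log(1/\tau)$.

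For the parametric lower bound, take $f\in\F$ with $f(x)\ne f(x')$, and a design $\mu$ with support $\{x,x'\}$. Then $M_{n,2}(\mu)\le2/n$. Along the path $\pi=1/k+tfv$, $|t|<1/k-\tau$, the information is smooth in $t$ and vanishes only at $t=0$. Its derivative is therefore nonzero at some $t_0$. The laws at $t_0$ and $t_0+n^{-1/2}$ have Kullback--Leibler divergence $O(1/n)$. Le Cam's two-point method gives $R_n\gtrsim n^{-1/2}$.

Next choose a set $S$ of at most $n$ points with $D_2(S)\ge n\bar M_n/2$. Delete points one at a time until $D_2(S)\le n\varepsilon$. Each deletion lowers $D_2$ by at most one, so the final set has $D_2(S)\ge n\bar\varepsilon/2$. It contains a $\gamma$-shattered set $\sigma$ with $\gamma^2|\sigma|\ge n\bar\varepsilon/4$, and $\mathcal P_\sigma\subset\mathcal P_n(\varepsilon)$. Proposition~\ref{prop:lower} and the parametric bound together give the lower bound. The last assertion is the case $\varepsilon=1$.
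\end{proof}

\section{Semiparametric Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Under the hypotheses of (a), we have $a_\F=0$, and the right side of Theorem~\ref{thm:oracle} is $o(n^{-1/2})$. Under those of (b), every $\mu$ satisfies
\[
M_{n,p}(\mu)\le\sup_{0<\gamma\le1}\gamma^p\min\{1,C\gamma^{-\beta}/n\}\lesssim n^{-p/\beta}+n^{-1},
\]
and $p/\beta>1/2$. Part (c) is proved in Appendix~\ref{app:sharp}.
\end{proof}

Proposition~\ref{prop:fixed} holds for any harmonic score. A second score allows both variables to take values in arbitrary spaces.

\begin{cor}[General Pairs]\label{cor:pairs}
Let $(U,U')$ have density $\rho$ with respect to the product of its marginals. Suppose that $\tau\le\rho/(1+\rho)\le1-\tau$ and $\rho/(1+\rho)-1/2\in\F$. Suppose also that $\F$ has type $p$ and $\fat(\gamma)\lesssim\gamma^{-\beta}$ with $\beta<2p$. Then there is an estimator of $I(U;U')=\E\log\rho(U,U')$ satisfying
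\[
\Big\|\hat I-\frac1n\sum_i\log\rho(U_i,U_i')\Big\|_{L_2}=o(n^{-1/2}),
\]
uniformly over all such laws, whatever their marginals.
\end{cor}

\begin{proof}
Draw $\lfloor n/2\rfloor$ disjoint ordered pairs $(i,j)$ of indices at random. For each pair, toss a fair coin $Y\in\{1,2\}$. Put $X=(U_i,U_i')$ if $Y=1$, and $X=(U_i,U_j')$ if $Y=2$. This produces an i.i.d.\ sample from a law in $\mathcal P(\F)$, with $\pi_1=\rho/(1+\rho)$. Following the variational formula in \cite{nwj}, take
\[
\psi_1=2+2\log(\pi_1/\pi_2),\qquad\psi_2=2-2/\pi_2=-2\pi_1/\pi_2.
\]

The polynomial $\Gamma(w)=(L+1)\int_0^1\prod_l(1-uw_l)\,du$ equals $[1-(1-t)^{L+1}]/t$ on the diagonal. Let $w=(w_{11},\dots,w_{L1})$ collect the first coordinates of the predictions, and define
\[
\Psi_1=2+2\Lambda(1-w)-2\Lambda(w),\qquad\Psi_2=2-2\Gamma(1-w).
\]
Condition \eqref{eq:S1} follows as in \eqref{eq:deriv}. The diagonal restriction of $\Psi_y$ and its derivative in $\pi_1$ agree with $\psi_y$ and $\psi_y'$ up to $O(L(1-\tau)^L)$. By symmetry, that derivative is $L$ times the partial derivative in $w_{l1}$. Since $\pi_1\psi_1'+\pi_2\psi_2'=0$, condition \eqref{eq:S2} holds.

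By Proposition~\ref{prop:fixed} and \eqref{eq:m}, the sample averages of $\Psi_Y(\hat w)$ and $\psi_Y(\pi(X))$ differ by $o(n^{-1/2})$ in $L_2$. Let $\hat I$ be the expectation of the first average over the pairing and the coins. By Jensen's inequality, it is within $o(n^{-1/2})$ in $L_2$ of
\[
\frac1n\sum_i\log\rho(U_i,U_i')-\frac1{n(n-1)}\sum_{i\ne j}[\rho(U_i,U_j')-1].
\]
The kernel $\rho-1$ is bounded and integrates to zero against either marginal. The double average is therefore a degenerate $U$-statistic, with $L_2$ norm $O(1/n)$.
\end{proof}

\section{Comparison with the Discrete and Smooth Thresholds}

The unit ball of a function space of Rademacher type $p$ has bounded $T_{n,p}$, since restriction to finitely many points cannot increase the gauge. The logarithmic allowance in our definition also admits classes defined by supremum norms.

\begin{prop}\label{prop:type}
Each of the following classes has $T_{n,2}\lesssim\sqrt{\log(2n)}$:
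\begin{enumerate}
\item[(i)] all functions from a countable set to $[-1,1]$;
\item[(ii)] the 1-Lipschitz functions from a separable metric space to $[-1,1]$;
\item[(iii)] the unit ball of the H\"older space of any order $s>0$ on $\R^d$;
\item[(iv)] the functions $x\mapsto\int\theta(z)\,\mathsf K(x,dz)$ with $|\theta|\le1$, for any channel $\mathsf K$ into a standard Borel space.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:type}. In (iii), the derivatives of order at most $\lceil s\rceil-1$ are bounded, and the highest ones are H\"older with exponent $s-\lceil s\rceil+1$. Class (iv) contains the centered conditional probabilities of every $Y$ that depends on $X$ only through the unobserved output of the channel.

\begin{cor}\label{cor:examples}
Fix $\alpha\in(0,1)$ and $B\ge1$. For each class and set of designs below, the minimax risk has the stated order up to logarithmic factors, and the estimator \eqref{eq:est} is efficient under the stated condition. Here $\mu_j$ is the $j$th largest mass of a symbol in (i), and of a unit lattice cube in (iii).
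\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Class & Designs & $R_n$ & Efficient if\\ \hline
(i) & $\mu_j\le Bj^{-1/\alpha}$ & $n^{-\min\{1/2,\,1-\alpha\}}$ & $\alpha<1/2$\\
(ii), packing numbers $\asymp\gamma^{-d}$ & all & $n^{-\min\{1/2,\,2/d\}}$ & $d<4$\\
(iii) & $\mu_j\le Bj^{-1/\alpha}$ & $n^{-\min\{1/2,\,1-\alpha,\,2s/d\}}$ & $\alpha<1/2$, $s>d/4$\\ \hline
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
In (i), $D_2$ counts distinct symbols, so $nM_{n,2}\le\sum_j\min\{1,n\mu_j\}\lesssim n^\alpha$. In (ii), a set is $\gamma$-shattered, for $\gamma\le1$, exactly when it is $2\gamma$-separated. Thus $\bar M_n\asymp n^{-\min\{1,2/d\}}$.

In (iii), shattering $t$ points of one unit cube gives $2^t$ functions at uniform distance at least $2\gamma$ from each other. The $\gamma$-entropy of a H\"older ball on a cube is $O(\gamma^{-d/s})$ \cite{kt}, so $\gamma\lesssim t^{-s/d}$. Put $b=\max\{0,1-2s/d\}$. A cube containing $N\ge1$ observations then contributes $O(N^b)$ to $D_2$. Therefore
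\[
nM_{n,2}\lesssim\sum_j\min\{n\mu_j,(n\mu_j)^b\}\lesssim n^{\max\{\alpha,b\}}\log n.
\]
Theorem~\ref{thm:oracle} gives all the upper bounds and efficiency claims.

The lower bound for (ii) is Theorem~\ref{thm:minimax}. For the exponent $1-\alpha$, apply Proposition~\ref{prop:lower} with $\gamma\asymp1$ to $\lfloor n^\alpha\rfloor$ symbols or lattice points. The resulting designs satisfy the tail condition. For the exponent $2s/d$, apply it to a grid of order $n$ points in one cube, which disjoint bump functions shatter at scale $\gamma\asymp n^{-s/d}$. The two-point argument of Section~\ref{sec:minimax}, with smaller mass $2^{-1/\alpha}$, gives $n^{-1/2}$.
\end{proof}

The last row of the table contains both the tail exponent $j^{-2}$ of \cite{mesner} and the smoothness exponent $d/4$. One estimator, computed from the restriction of $\F$ to the sample, reaches both.

\section{Conclusion and Future Work}

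For symmetric convex classes of type 2, with conditional probabilities bounded below, the risk of estimating mutual information is determined up to logarithms by the shattered mass of the sample. For type $p$, the worst-case threshold for efficiency is the fat-shattering exponent $2p$. The Donsker condition is the endpoint $p=1$, where the type assumption is vacuous.

Several limitations remain. The powers of $\log n$ are not optimized, so we do not decide the case $\beta=2p$ or recover a boundary condition as fine as $o(j^{-2})$. We have no efficient algorithm for finding the cover of a general class. The lower bound on the conditional probabilities is essential to the proof. Finally, for $p<2$ our results are sharp over all classes of type $p$ taken together. Determining the risk of each individual class remains open.

\appendices

\section{Proof of the Structure Theorem}\label{app:structure}

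Constants in this appendix are absolute, and $G$ is a standard Gaussian vector in $\R^N$. Let $\mathcal N(K,t)$ be the number of Euclidean balls of radius $t$ needed to cover $K$. We use three published results.

\begin{itemize}
\item \emph{Sudakov's inequality} \cite{pisier}. If the points of a finite set $A$ are pairwise at least $t$ apart, then $\E\max_{a\in A}\langle a,G\rangle\ge ct\sqrt{\log|A|}$.
\item \emph{The $MM^*$ estimate} of Figiel, Tomczak-Jaegermann and Pisier \cite[Chs.~2--3]{pisier}. For every symmetric convex body $Q\subset\R^N$, there is a positive definite matrix $U$ with
\[
\E\sup_{q\in Q}\langle q,UG\rangle\cdot\E\|U^{-1}G\|_Q\le CN\log(2N).
\]
\item \emph{The Mendelson--Vershynin bound} \cite[Thm.~1]{mv}. If $K\subset[-1,1]^N$ and $0<t<1$, then $\log\mathcal N(K,t\sqrt N)\le C\fat_K(ct)\log(2/t)$.
\end{itemize}

\begin{lem}\label{lem:quotient}
Let $K\subset[-1,1]^N$ be compact, symmetric and convex. Let $p\in[1,2]$ and $T\ge1$, and suppose that $\E\|\sum_{j\le h}\epsilon_jg_j\|_K\le Th^{1/p}$ for all $h$ and all $g_j\in K$. Put $D=\sup_\gamma\gamma^p\fat_K(\gamma)$. For an integer $1\le d\le N$, let
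\[
m=C_0T^p(1+D)(N/d)^3\log^3(2N),
\]
where $C_0$ is a sufficiently large constant. Then there are a subspace $V$ with $\dim V\le2d$ and a set $\Cc\subset K$ with $|\Cc|\le e^m$ such that $\dist(g,\Cc+V)^2\le m$ for all $g\in K$.
\end{lem}

\begin{proof}
Suppose not. Then $m<N$, since otherwise $V=\Cc=\{0\}$ would work. In particular, $T\le N$. We may also assume $m\ge\max\{1,\log(2N)\}$. For each $V$ with $\dim V\le2d$, greedy selection gives a set $A\subset K$ of size $\lfloor e^m\rfloor+1$ whose projections onto $V^\perp$ are more than $\sqrt m$ apart.

\textit{Step 1: one polytope that is wide in every quotient.} Let $\mathcal B$ be the compact convex set of symmetric matrices with $0\preceq B\preceq\mathrm{Id}$ and $\operatorname{tr}B\ge N-d$. A matrix $B\in\mathcal B$ has at most $2d$ eigenvalues below $1/2$. If $V$ is the span of their eigenvectors, then $\|Bx\|\ge\frac12\|P_{V^\perp}x\|$ for all $x$. By Sudakov's inequality, the set $A$ attached to this $V$ satisfies
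\[
\E\max_{a\in A}\langle a,BG\rangle>c_0m.
\]
The left side is convex and continuous in $B$. So the compact convex sets
\[
\Big\{B\in\mathcal B:\E\max_{a\in A}\langle a,BG\rangle\le c_0m\Big\},\qquad A\subset K,\quad|A|=\lfloor e^m\rfloor+1,
\]
have empty intersection. By Helly's theorem, some subfamily of at most $N^2+1$ of them already has empty intersection. Let $\mathcal A$ be the union of the corresponding sets $A$ and $-A$, and put $Q=\conv\mathcal A\subset K$. Then $\log|\mathcal A|\le m+\log(8N^2)\le4m$, and
\begin{equation}\label{eq:wide}
\E\sup_{q\in Q}\langle q,BG\rangle>c_0m\qquad\text{for every }B\in\mathcal B.
\end{equation}

\textit{Step 2: the polytope has large entropy.} Let $Q'$ be the closed $\varrho$-neighborhood of $Q$, where $\varrho>0$ is specified below. Take $U$ from the $MM^*$ estimate for $Q'$. Let $E$ be spanned by eigenvectors of the $d$ smallest eigenvalues of $U$, and let $u$ be the largest of those eigenvalues. Then
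\[
u^2P_{E^\perp}\preceq U^2,\qquad u^{-2}P_E\preceq U^{-2}.
\]
The expectation of a convex function of a centered Gaussian vector increases with the covariance. Since $P_{E^\perp}\in\mathcal B$, inequality \eqref{eq:wide} gives
\[
c_0m\,\E\|P_EG\|_{Q'}\le CN\log(2N).
\]
Thus $\lambda P_EG\in Q'$ with probability at least $1/2$, where $\lambda=c_1m/(N\log(2N))$ does not depend on $\varrho$.

The Gaussian density on $E$ is at most $(2\pi)^{-d/2}$, and the unit ball of $E$ has volume at most $(2\pi e/d)^{d/2}$. Choose $\varrho=\frac12e^{-7/2}\lambda\sqrt d$. Then any ball of radius $2\varrho$ contains $\lambda P_EG$ with probability at most $e^{-3d}$. Consequently,
\begin{equation}\label{eq:entropy}
\mathcal N(Q,\varrho)\ge\mathcal N(Q',2\varrho)\ge e^{3d}/2\ge e^{2d}.
\end{equation}

\textit{Step 3: few small copies of $K$ cover the polytope.} Put $\theta=2T(8m/d)^{1-1/p}$. We claim that $Q$ is covered by at most $e^d$ translates of $\theta K$. If $d<4m$, then $\theta\ge1$ and the claim is immediate.

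Otherwise, let $h=\lfloor d/(4m)\rfloor\ge d/(8m)$. Given $q\in Q$, draw independent $a_1,\dots,a_h\in\mathcal A$, each with mean $q$. Symmetrization gives
\[
\E\Big\|q-\frac1h\sum_ja_j\Big\|_K\le\frac2h\,\E\Big\|\sum_j\epsilon_ja_j\Big\|_K\le2Th^{1/p-1}\le\theta.
\]
There are at most $|\mathcal A|^h\le e^d$ possible averages, which proves the claim.

\textit{Step 4: contradiction.} By Step 3 and \eqref{eq:entropy}, $\mathcal N(K,t\sqrt N)\ge e^d$, where
\[
t=\frac{\varrho}{\theta\sqrt N}\ge\frac{c}{T\log(2N)}\Big(\frac dN\Big)^{3/2}\Big(\frac md\Big)^{1/p}.
\]
We have $t<1$, since one ball of radius $\sqrt N$ covers $K$. We also have $\log(2/t)\le C\log(2N)$, since $T\le N$. The Mendelson--Vershynin bound now gives $\fat_K(ct)\ge cd/\log(2N)$. As $p\le2$, it follows that
\[
D\ge\frac{c\,t^pd}{\log(2N)}\ge\frac{c\,m\,(d/N)^3}{T^p\log^3(2N)}=cC_0(1+D).
\]
This is impossible when $C_0$ is large.
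\end{proof}

The subspace in the lemma may be concentrated on a few coordinates. We remove those coordinates and treat them recursively.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Start with the index set $S=\{1,\dots,n\}$. At each stage, put
\[
N=|S|,\qquad d=\Big\lfloor\frac{\eta N}{8\log(1+n)}\Big\rfloor.
\]
If $d=0$, assign the zero subspace and the set $\{0\}$ to $S$, and stop. The squared error on $S$ is at most $N<8\eta^{-1}\log(1+n)$.

Otherwise, $N/d\le16\eta^{-1}\log(1+n)$. Apply Lemma~\ref{lem:quotient} to the restriction $K|_S$. It gives $V_0$ and $\Cc_0$ with parameter at most
\[
m_0=C\eta^{-3}(\log n)^6\,T_{n,p}^p\,(1+D_p(\mathbf x)).
\]
Each $g\in K|_S$ is within $\sqrt{m_0}$ of $c+v$ for some $c\in\Cc_0$ and $v=P_{V_0}(g-c)$. Note that $\|v\|^2\le4n$.

Let the columns of $\Phi$ be an orthonormal basis of $V_0$, and let $\phi_i^\top$ be its rows. For $R\subset S$, put $A_R=n^{-1}\mathrm{Id}+\sum_{i\in R}\phi_i\phi_i^\top$. Begin with $R=S$, and repeatedly delete an index $i\in R$ with $\phi_i^\top A_R^{-1}\phi_i>\eta/2$. Each deletion multiplies $\det A_R$ by
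\[
1-\phi_i^\top A_R^{-1}\phi_i<e^{-\eta/2}.
\]
In total, the determinant can fall by a factor of at most $(1+n)^{2d}$. So there are at most $4d\eta^{-1}\log(1+n)\le N/2$ deletions.

For the final set $R$, let $\Phi_R$ consist of the rows indexed by $R$. Let $V_R\subset\R^R$ be spanned by its left singular vectors with squared singular value at least $1/n$. Then
\[
P_{V_R}\preceq2\Phi_RA_R^{-1}\Phi_R^\top,
\]
so every diagonal entry of $P_{V_R}$ is at most $\eta$. Moreover, $\dist(v|_R,V_R)^2\le\|v\|^2/n\le4$. Hence every point of $K|_R$ is within $\sqrt{m_0}+2$ of $\Cc_0|_R+V_R$. Assign this subspace and this finite set to $R$, and continue with $S\setminus R$.

The index set is at least halved at each stage, so there are $O(\log n)$ stages. Let $V$ be the direct sum of the assigned subspaces. Let $\Cc$ be the projection onto $V^\perp$ of the product of the assigned finite sets. The matrix $P_V$ is block diagonal, so its diagonal entries are at most $\eta$. Squared errors and logarithms of cardinalities add over the stages. Both totals are $O(m_0\log n)$.
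\end{proof}

\section{Sharpness of the Exponent $2p$}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(c)]
For $p=2$, use the Lipschitz class on $[0,1]$ with the metric $|x-x'|^{1/\beta}$, and apply Corollary~\ref{cor:examples}. For $p=1$, it suffices to treat a slightly larger $p$. So assume $1<p<2$, and put
\[
\theta=2-\frac2p\in(0,1),\qquad\zeta=\frac13\min\Big\{1-\frac1p,\ \frac1p-\frac2\beta\Big\}\in(0,\tfrac16).
\]
Constants below may depend on $p,\beta,k,\tau$.

\textit{The class.} For $m=2^r\ge8$, let $\mathcal X_m=\{1,\dots,m\}\times\{\pm1\}^r$, a set of $m^2$ points. Let $\mathcal G_m$ consist of the functions that equal a signed nonconstant Walsh character on each of the $m$ blocks. Then $|\mathcal G_m|\le(2m)^m$.

On the span of $\mathcal G_m$, let $\|\cdot\|_{(0)}$ be the gauge of $\conv\mathcal G_m$. Let $\|\cdot\|_{(1)}$ be the $L_{2/\zeta}$ norm for the uniform probability measure. Note that $\|g\|_\infty\le\|g\|_{(0)}$ and $\|g\|_\infty\le m^\zeta\|g\|_{(1)}$. Define the real interpolation norm $N_m$ by
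\[
\mathcal K(u,g)=\min_{g=g_0+g_1}\big(\|g_0\|_{(0)}+u\|g_1\|_{(1)}\big),\qquad
N_m(g)^2=\int_0^\infty u^{-2\theta}\mathcal K(u,g)^2\,\frac{du}u.
\]
Since $\mathcal K$ increases in $u$, we have $\mathcal K(u,g)\lesssim u^\theta N_m(g)$. In particular, $\|g\|_\infty\lesssim m^\zeta N_m(g)$. For $g\in\mathcal G_m$, we have $\mathcal K(u,g)\le\min\{1,u\}$, and so $N_m(g)\lesssim1$.

Put $\delta_m=c_*m^{\zeta-1/2}$. On the disjoint union of the sets $\mathcal X_m$, let
\[
\F=\Big\{g:\ \sum_m\delta_m^{-2}N_m(g|_{\mathcal X_m})^2\le1\Big\},
\]
where $N_m=\infty$ outside the span of $\mathcal G_m$. For small $c_*$, these functions are bounded by one.

\textit{Type.} Given $g_1,\dots,g_h$, split each one optimally at the parameter $u/\sqrt h$. Apply the triangle and Cauchy--Schwarz inequalities to the first parts. Apply the type 2 inequality of $L_{2/\zeta}$ to the second parts. This gives
\[
\E\,\mathcal K\Big(u,\sum_j\epsilon_jg_j\Big)^2\lesssim h\sum_j\mathcal K(u/\sqrt h,g_j)^2.
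\]
Integrating, $\E N_m(\sum_j\epsilon_jg_j)^2\lesssim h^{1-\theta}\sum_jN_m(g_j)^2$. Now sum over $m$ with weights $\delta_m^{-2}$. Since $2-\theta=2/p$, we obtain $T_{n,p}\lesssim1$.

\textit{Shattering.} Suppose that $t$ points $x_1,\dots,x_t$ of $\mathcal X_m$ are $\gamma$-shattered. Then $\gamma\le\E\sup_{g\in\F}t^{-1}\sum_i\epsilon_ig(x_i)$. Split each $g|_{\mathcal X_m}$ at the parameter $u=\sqrt{t/m}$. The parts satisfy
\[
\|g_0\|_{(0)}\lesssim\delta_mu^\theta,\qquad\|g_1\|_\infty\lesssim\delta_mm^\zeta u^{\theta-1}.
\]
The Rademacher average of $\mathcal G_m$ on $t$ points is at most $\sqrt{2m\log(2m)/t}\lesssim m^\zeta/u$. Therefore
\[
\gamma\lesssim\delta_mm^\zeta u^{\theta-1}\asymp m^{2\zeta-1+1/p}\,t^{1/2-1/p}\le m^{-\zeta}t^{3\zeta/2-1/(2p)}\le m^{-\zeta}t^{-1/\beta}.
\]
The last two inequalities use $t\le m^2$ and the choice of $\zeta$. Thus $t\lesssim m^{-\zeta\beta}\gamma^{-\beta}$. Summing over the powers of two gives $\fat(\gamma)\lesssim\gamma^{-\beta}$.

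\textit{Risk.} Let $X$ be uniform on $\mathcal X_m$. Put $a=c\delta_m$, with $c$ small enough that $a\le1/k-\tau$ and that $a\mathcal G_m$, extended by zero, lies in $\F$. Under the null hypothesis, $\pi=1/k$ and $I=0$. Under the alternative, $\pi=1/k+agv$, with $g$ uniform on $\mathcal G_m$ and $v$ as in Section~\ref{sec:minimax}. Every such $g$ has mean zero and $|g|=1$. So $Y$ is uniform, and $I\ge2a^2$ by Pinsker's inequality.

Let $g,g'$ be independent draws from $\mathcal G_m$. Then $m\int gg'\,d\mu$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/(m-1)$. The mixture of the alternatives thus satisfies
\[
1+\chi^2=\E\Big(1+2ka^2\int gg'\,d\mu\Big)^n\le\exp\Big(\frac m{m-1}\Big[\cosh\frac{2kna^2}m-1\Big]\Big).
\]
Take the smallest admissible $m$ with $2kna^2\le m$. Then $\chi^2\le1$, and the total variation distance is at most $1/2$. Also $m^{2-2\zeta}\asymp n$. Le Cam's method gives
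\[
R_n(\mathcal P(\F))\gtrsim a^2\asymp m/n\gtrsim n^{-1/2+\zeta/2}.\qedhere
\]
\end{proof}

\section{Type Constants}\label{app:type}

\begin{proof}[Proof of Proposition~\ref{prop:type}]
Let $K$ be a restriction to at most $n$ points. Suppose that $\|g\|_K\lesssim\max_{b\le N}|\ell_b(g)|$ on the span of $\F$, for linear functionals $\ell_b$ that are bounded by a constant on $\F$. The sub-Gaussian maximal inequality then gives
\[
\E\Big\|\sum_{j\le h}\epsilon_jg_j\Big\|_K\lesssim\sqrt{h\log(2N)}.
\]
In (i), use the $n$ point evaluations. In (ii), add the $O(n^2)$ difference quotients, and use Lipschitz extension followed by truncation.

In (iii), use the derivatives of order at most $\lceil s\rceil-1$ at the $n$ points. Add their Taylor remainders between pairs of points $x,x'$, dividing the remainder of a derivative of order $j$ by $|x-x'|^{s-j}$. Whitney's extension theorem \cite[Ch.~VI, Thm.~4]{stein} states that if these $O(n^2)$ quantities are at most $t$, then the data extend to $\R^d$ with H\"older norm at most $C(s,d)\,t$.

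In (iv), take an Auerbach basis of the span of $K$. It gives at most $n$ functionals $\ell_b$, each bounded by one on $K$, with $\|\cdot\|_K\le\sum_b|\ell_b|$. Each $\ell_b(\mathsf K\theta)$ is the integral of $\theta$ against a signed measure of total mass at most one in absolute value. Given $|\theta_j|\le1$, write $\sum_{j\le h}\epsilon_j\theta_j=\Theta'+\Theta''$, where $\Theta'$ is the truncation of the sum at $t=\sqrt{2h\log(2n)}$. For every $z$,
\[
\E|\Theta''(z)|\le\int_t^\infty2e^{-x^2/(2h)}\,dx\le\frac{\sqrt h}n.
\]
Hence $\E\|\mathsf K(\Theta'+\Theta'')\|_K\le t+\sqrt h$.
\end{proof}

\end{document}
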